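\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=purple]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathcal J}
\newcommand{\SM}{\mathcal S_M}
\newcommand{\ST}{\mathcal S_T}
\newcommand{\Atok}{A^{\mathrm{tok}}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newtcolorbox{takeaway}{colback=blue!4!white,colframe=blue!45!black,
  boxrule=0.6pt,arc=2mm}

\title{Policy Improvement for Long-Horizon LLM Agents\\ by Counting Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An update to an LLM agent can be scored turn by turn or token by token.
\citet{ren2026mpo} bound the error of the turn-level score and its distance
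from the token-level score. We give a shorter proof of both bounds, with the
same constants and no further assumptions. When the new transition operator is
written as the old one plus a difference, the surrogate is the linear term of a
finite product, and the error has one term for each pair of turns. The token
bound is the same theorem applied inside a single turn. Under a KL constraint,
the inequality $\log x\le x-1$ gives both surrogates a common penalty that is
linear in the number of tokens.
\end{abstract}

\section{Introduction}

Trust-region methods evaluate a candidate policy on histories collected by an
older one. The resulting surrogate is useful when it stays close to the true
gain in return. For an agent that takes $T+1$ turns, \citet{ren2026mpo} prove
that the turn-level surrogate overstates the gain by at most
$2A_{\max}T(T+1)\alpha_M^2$, where $A_{\max}$ bounds the advantage and
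$\alpha_M$ bounds the policy change in total variation. Their second theorem
gives the further cost of using a token-level surrogate. These two theorems are
the theoretical basis of their Multiscale Policy Optimization method.

The finite-horizon proofs that we know fall into two families.
\textbf{Occupancy proofs} establish a performance-difference lemma, bound the
drift of the history distribution by induction or coupling, and combine the two
with a one-step advantage estimate
\citep{li2025trm,ren2026mpo,hu2026flash}. \textbf{Ratio proofs} telescope a
product of importance ratios and then bound the drift of the distribution of
continuations \citep{qi2026dppo,mao2026beyond}. They need the ratios to exist,
and their constant involves $\max|R|$ in place of $A_{\max}$. Both families
rely on a separate lemma about distributions over many steps.

\paragraph{Counting pairs of turns.}
That lemma can be dropped. Let $P$ and $P'=P+D$ be the one-turn transition
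operators of the two policies, and let $R$ be the terminal reward. With three
turns, multiplying out gives
\[
 (P')^3R=\underbrace{PPP\,R}_{\text{old return}}
 +\underbrace{(DPP+PDP+PPD)\,R}_{\text{surrogate}}
 +\underbrace{(DDP+DPD+P'DD)\,R}_{\text{one term per pair of turns}}.
\]
In each error term, the right-hand $D$ produces a function of size at most
$2\alpha_MA_{\max}$, and the left-hand $D$ multiplies this bound by
$2\alpha_M$. The other factors are averages. With $T+1$ turns there are
$T(T+1)/2$ such terms, which is the theorem. Expanding in $D$ is an idea of
\citet[Appendix~B]{schulman2015trpo}, who use it for discounted problems.

The paper makes three contributions:
\begin{itemize}
 \item We prove the turn-level bound from one-step estimates and the
 distributive law. The proof uses no performance-difference lemma, drift bound,
 coupling, or importance ratio.
 \item We obtain the token-level bound by applying the turn-level bound to one
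 turn. This replaces the separate proof in \citet{ren2026mpo}, which telescopes
 token advantages and repeats the drift and advantage estimates for prefixes.
 \item We give a direct proof of a stronger form of the KL consequences of
 these bounds, in which the two surrogates pay the same penalty.
\end{itemize}

\section{Related Work}

\subsection{Surrogate error in total variation}

Quadratic surrogate bounds originate with \citet{kakade2002} for mixture
policies. \citet{schulman2015trpo} extend them to general policies, once by
coupling and once by a second-order perturbation identity for the resolvent
$(I-\gamma P)^{-1}$. \citet{tang2020taylor} carry that expansion to all orders
and identify the surrogate as its first term. These expansions are the closest
precedents for our argument. Their bounds diverge as $\gamma\to1$, so they do
not directly give the theorems considered here. In a finite episode the
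expansion is a finite product, and no inverse or series is needed.

Finite-horizon bounds of the same shape appear in work on LLM training
\citep{li2025trm,qi2026dppo,mao2026beyond,hu2026flash}. The one-step advantage
estimate that we use is standard and also appears in \citet{ren2026mpo}. Our
simplification concerns the remaining steps and the passage from turns to
tokens.

\subsection{Surrogate error in KL divergence}

KL penalties are usually derived from total-variation bounds through Pinsker's
inequality. For $N$ tokens and a token KL cap $\delta$, this gives order
$N^2\delta$, which \citet{li2025trm} improve to $N^{3/2}\delta$. A different
line of work bounds the gain from below by a reward-weighted log ratio
\citep{leroux2016,ghosh2020operator}, and $x-1-\log x$ is a familiar
nonnegative estimator of KL divergence \citep{schulman2020kl}.
Theorem~\ref{thm:kl} combines these two known observations to obtain the
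penalty $N\delta$.

\section{Episodes and Surrogates at Two Scales}

\subsection{Episodes with Terminal Reward}
\label{sec:episodes}

We work in the setting of \citet{ren2026mpo}. An episode starts from a random
history $h_0$. At step $t=0,\dots,T$, the policy draws an action $a_t$ from a
countable set, given $h_t$. The environment then forms $h_{t+1}$ by appending
$a_t$ and its own response, if any. The law of $h_0$ and the environment do not
depend on the policy. The final history $h_{T+1}=\tau$ earns the reward
$R(\tau)$, and $\J(\pi)=\E_\pi[R]$.

Fix an old policy $\pi$ and a candidate $\pi'$. Let $V_t(h)$ be the expected
reward when $\pi$ is run from $h_t=h$. Let $Q_t(h,a)$ be the same quantity with
the first action fixed to $a$, and put $A_t=Q_t-V_t$. With $V_{T+1}:=R$,
\begin{equation}
 Q_t(h,a)=\E[V_{t+1}(h_{t+1})\mid h_t=h,\,a_t=a],\qquad
 \sum_a\pi(a\mid h)A_t(h,a)=0.
 \label{eq:bellman}
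\end{equation}
As in \citet{ren2026mpo}, both returns are finite, and the values are finite at
every admissible history, including those reached only by $\pi'$. The reward
need not be bounded. The surrogate of the episode is
\begin{equation}
 \SM=\E_\pi\sum_{t=0}^{T}\sum_a\pi'(a\mid h_t)\,A_t(h_t,a).
 \label{eq:sm}
\end{equation}

\subsection{Turns as Token Sequences}

For an LLM agent, a step is a turn, and $a_t=(a_{t,1},\dots,a_{t,L_t})$ consists
of $L_t\le L$ tokens, including the decision to stop. Token $a_{t,i}$ is drawn
given the prefix $h_{t,i}=(h_t,a_{t,<i})$, and the environment acts only after
the turn ends. The token advantage $\Atok(x,b)$ is the expected reward under
$\pi$ from prefix $x$ with the next token fixed to $b$, minus the expected
reward under $\pi$ from $x$. The token surrogate is
\begin{equation}
 \ST=\E_\pi\sum_{t=0}^{T}\sum_{i=1}^{L_t}\sum_b
       \pi'(b\mid h_{t,i})\,\Atok(h_{t,i},b).
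 \label{eq:st}
\end{equation}
When the policies have common support, define the ratios
$\rho_{t,i}=\pi'(a_{t,i}\mid h_{t,i})/\pi(a_{t,i}\mid h_{t,i})$ and
$\rho_t=\prod_i\rho_{t,i}$. Advantages have mean zero under $\pi$, so
conditioning on $h_t$ or $h_{t,i}$ gives
\begin{equation}
 \SM=\E_\pi\sum_t(\rho_t-1)A_t(h_t,a_t),\qquad
 \ST=\E_\pi\sum_{t,i}(\rho_{t,i}-1)\Atok(h_{t,i},a_{t,i}).
 \label{eq:ratios}
\end{equation}
These are the ratio forms used by \citet{ren2026mpo}. Only
Theorem~\ref{thm:kl} below needs common support.

\section{Policy Improvement from One Expansion}

We state the turn-level bound first, then its token-level consequence, and
finally the KL bound. Appendix~\ref{app:proofs} contains the complete proofs.
Throughout, $\TV(p,q)=\frac12\|p-q\|_1$.

\subsection{The Turn-Level Bound}

\begin{theorem}[Turn surrogate; Theorem 1 of \citealp{ren2026mpo}]
\label{thm:turn}
In any episode as in Section~\ref{sec:episodes}, suppose that
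$|A_t(h,a)|\le A_{\max}$ and
$\TV(\pi'(\cdot\mid h),\pi(\cdot\mid h))\le\alpha_M$ for all admissible
$t,h,a$. Then
\begin{equation}
 |\J(\pi')-\J(\pi)-\SM|\le2A_{\max}T(T+1)\alpha_M^2.
 \label{eq:turn}
\end{equation}
In particular, the return does not decrease if $\SM$ is at least the right-hand
side, and it increases if $\SM$ is larger.
\end{theorem}

The proof is in Appendix~\ref{app:turn}. It charges $4A_{\max}\alpha_M^2$ to
each pair of steps and makes no use of what a step consists of.

\subsection{The Same Bound Inside a Turn}

\begin{theorem}[Token surrogate; Theorem 2 of \citealp{ren2026mpo}]
\label{thm:token}
Suppose that $|\Atok(x,b)|\le\Atok_{\max}$ and
$\TV(\pi'(\cdot\mid x),\pi(\cdot\mid x))\le\alpha_T$ for all admissible
prefixes $x$ and next tokens $b$. Then
\begin{equation}
 |\SM-\ST|\le2(T+1)\Atok_{\max}L(L-1)\alpha_T^2.
 \label{eq:token}
\end{equation}
If the hypotheses of Theorem~\ref{thm:turn} also hold, then
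\begin{equation}
 \J(\pi')-\J(\pi)\ge\ST-2A_{\max}T(T+1)\alpha_M^2
   -2(T+1)\Atok_{\max}L(L-1)\alpha_T^2.
 \label{eq:combined}
\end{equation}
\end{theorem}

A turn is itself an episode, with tokens as steps and $Q_t$ as the reward. Its
true gain is its contribution to $\SM$, and its surrogate is its contribution
to $\ST$. Appendix~\ref{app:token} checks this correspondence.

\begin{takeaway}
\textbf{Takeaway.} Both penalties count pairs. The first counts pairs of turns,
and the second counts pairs of tokens in the same turn.
\end{takeaway}

\subsection{A Common Penalty under KL Constraints}

For $R\in[0,1]$ and a cap $\KL(\pi(\cdot\mid x)\Vert\pi'(\cdot\mid x))\le\delta$
at every token prefix, \citet{ren2026mpo} use Pinsker's inequality to derive
the penalty $T(T+1)L\delta$ for $\SM$. For $\ST$ they add $(T+1)L(L-1)\delta$.
A direct argument gives a smaller penalty.

\begin{theorem}[One interval for the gain and both surrogates]
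\label{thm:kl}
Suppose that $R\in[0,1]$ and that the policies have common support at every
token prefix. Let $W=\prod_t\rho_t$, and assume that the trajectory KL
divergence $K=\E_\pi[-\log W]$ is finite. Then
\begin{equation}
 \J(\pi')-\J(\pi),\ \ \SM,\ \ \ST\ \in\ [B,\,B+K],
 \qquad\text{where }B=\E_\pi[R\log W].
 \label{eq:interval}
\end{equation}
Under a token KL cap $\delta$, any two of these three quantities therefore
differ by at most $(T+1)L\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:kl}. For $T\ge1$, it divides the earlier turn
penalty by $T$, and the token surrogate meets this smaller bound with no
additional term. This does not make the surrogates equally accurate in every
problem: for $T=0$, $\SM$ is exact and $\ST$ need not be. All three theorems
concern exact advantages.

\section{Conclusion}

The turn-level improvement bound follows by multiplying out $(P+D)^{T+1}$ and
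grouping terms by their last two factors $D$. Applying that bound within a turn
gives the cost of token surrogates. For bounded rewards under a KL constraint,
comparing ratios with their logarithms gives a smaller penalty shared by both
scales.

\appendix

\section{Proofs of the Surrogate Bounds}
\label{app:proofs}

\subsection{Counting Pairs of Steps}
\label{app:turn}

\begin{proof}[Proof of Theorem~\ref{thm:turn}]
For a function $f$ of the next history, put
\[
 (Pf)(h)=\sum_a\pi(a\mid h)\,\E[f(h_{t+1})\mid h_t=h,\,a_t=a].
\]
Define $P'$ likewise with $\pi'$, and let $D=P'-P$. Then $P^{T-t}R=V_{t+1}$.
The operators $P$ and $P'$ are averages, so they do not increase the supremum
norm. Since $\sum_a|\pi'(a\mid h)-\pi(a\mid h)|\le2\alpha_M$, we have
$\|Df\|_\infty\le2\alpha_M\|f\|_\infty$. The differences $\pi'-\pi$ sum to zero,
so Eq.~\eqref{eq:bellman} gives
\begin{equation}
 (DV_{t+1})(h)=\sum_a[\pi'(a\mid h)-\pi(a\mid h)]A_t(h,a)
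 =\sum_a\pi'(a\mid h)A_t(h,a).
 \label{eq:one-step}
\end{equation}
The middle expression shows that $\|DV_{t+1}\|_\infty\le2\alpha_MA_{\max}$.

Multiply out $(P+D)^{T+1}R$, numbering the factors $0,\dots,T$ from the left.
Every term is well defined, even for unbounded $R$, because it is bounded from
the moment its rightmost $D$ acts. Group the terms that contain at least two
$D$'s by the positions $s<t$ of their last two. Within a group, the first $s$
factors are unrestricted and sum to $(P+D)^s=(P')^s$. Hence
\begin{equation}
 \boxed{\;(P')^{T+1}R=V_0+\sum_{t=0}^{T}P^tDV_{t+1}
   +\sum_{0\le s<t\le T}(P')^s\,D\,P^{t-s-1}\,DV_{t+1}.\;}
 \label{eq:expansion}
\end{equation}
Average over $h_0$. The left side becomes $\J(\pi')$, and $V_0$ becomes
$\J(\pi)$. The first sum becomes $\SM$ by Eqs.~\eqref{eq:sm}
and~\eqref{eq:one-step}. The second sum has $T(T+1)/2$ terms, each at most
$2\alpha_M\cdot2\alpha_MA_{\max}$ in absolute value.
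\end{proof}

\subsection{One Turn as an Episode}
\label{app:token}

\begin{proof}[Proof of Theorem~\ref{thm:token}]
Fix $t$ and $h_t=h$. Consider the $L$-step episode that starts at $h$, emits
one token per step, and pays $Q_t(h,a_t)$. Once the output has ended, both
policies emit blanks. By the tower property, the value of a prefix in this
episode is the expected original reward under $\pi$ from that prefix. Its
advantages are therefore $\Atok$, and zero at blanks. Its reward is bounded,
since each token moves the value by at most $\Atok_{\max}$.

The gain of $\pi'$ over $\pi$ in this episode is
$\sum_a\pi'(a\mid h)A_t(h,a)$, which is the $t$th summand of $\SM$ given
$h_t=h$. Its surrogate, as defined by Eq.~\eqref{eq:sm}, is the conditional mean
of the $t$th summand of $\ST$ given $h_t=h$. By Theorem~\ref{thm:turn} with $L$
steps, the two differ by at most $2\Atok_{\max}L(L-1)\alpha_T^2$. Averaging
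over $h_t$ under $\pi$ and summing over $t$ proves Eq.~\eqref{eq:token}. Adding
Eq.~\eqref{eq:turn} gives Eq.~\eqref{eq:combined}.
\end{proof}

\subsection{Comparing Ratios with Logarithms}
\label{app:kl}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
The three quantities equal $\E_\pi[RX]$ with, respectively,
\[
 X=W-1,\qquad X=\sum_t(\rho_t-1),\qquad X=\sum_{t,i}(\rho_{t,i}-1).
\]
The first identity holds because $W$ is the likelihood ratio of the two
trajectory laws. For the second, conditioning on $(h_t,a_t)$ replaces $R$ by
$Q_t$. We may then subtract $V_t$, because $\E_\pi[\rho_t-1\mid h_t]=0$, and
this yields Eq.~\eqref{eq:ratios}. The third follows in the same way at token
prefixes.

In each case $\E_\pi X=0$, and $X\ge\log W$ because $x-1\ge\log x$. Since
$0\le R\le1$,
\[
 0\le\E_\pi[R(X-\log W)]\le\E_\pi[X-\log W]=K,
\]
which is Eq.~\eqref{eq:interval}. Finally, $-\log W$ is a sum of at most
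$(T+1)L$ terms $-\log\rho_{t,i}$. Under the token KL cap, each has conditional
mean at most $\delta$ given its prefix, so $K\le(T+1)L\delta$.
\end{proof}

\end{document}
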